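# Sampling Rate versus Gain Memory in Filters with Poisson-Sampled Observations: A Square-Root Law for Single-Output Systems with Real Unstable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear stochastic systems observed at the arrival times of a Poisson process, the gain of the optimal filter depends on all past sampling times, whereas the gain obtained from the averaged Riccati equation depends on none. We ask which mean sampling rate is needed for a bounded mean-square error when the gain may use only the sampling times of the last $T$ time units. Let $\alpha>0$ be the largest real part of an eigenvalue of the state matrix, and let $h$ be twice the sum of the positive real parts. For detectable single-output systems whose eigenvalues in the closed right half-plane are real, we show that the critical rate lies between $1/5$ and $10$ times $\alpha+\min\{h,\sqrt{h/T}\}$, in every dimension. The lower bound holds for any spectrum, and for $p$ outputs with $h/p$ in place of $h$. The law can fail for oscillatory modes. For a detectable system with $d$ eigenvalues in the closed right half-plane, the critical rate is at most of order $\alpha+\min\{h,d/T\}$, and a bank of oscillators tuned to the window attains this order.

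## 1. Introduction

When the measurements of an unstable system arrive at random times, a filter can track the state only if they arrive often enough. For discrete-time systems with packet losses, Sinopoli et al. (2004) showed that there is a critical arrival probability. Mo and Sinopoli (2010) and Park and Sahai (2013) showed that, for the optimal filter and outside certain degenerate cases, it is determined by the most unstable mode alone. Constant gains behave differently. With a scalar channel, they lead to thresholds in which all the unstable modes add up, as in stabilization under multiplicative noise or signal-to-noise constraints (Willems and Willems, 1976; Elia, 2005; Braslavsky et al., 2007).

For continuous-time systems, Kalman filtering with Poisson-sampled observations was studied by Micheli and Jordan (2002). Conditions on the mean sampling rate appear in Tanwani and Yufereva (2020) and Dasgupta and Tanwani (2025). The optimal gain has to be computed online, because it depends on the whole sampling history. To reduce this cost, Tanwani and Yufereva (2024) replace the Riccati equation by an ensemble of particles. Their analysis, carried out for scalar systems, passes to an averaged Riccati equation and its deterministic gain, and they ask for a better understanding of the required sampling rates. In general, the averaged equation is only an upper bound on the expected optimal covariance (Al Ahdab et al., 2025). It describes a filter whose gain ignores the sampling history.

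Two gains therefore appear side by side in that work, one which remembers every sampling time and one which remembers none. This suggests asking how much of the sampling history a gain needs. Gains scheduled on a finite history of packet losses were introduced by Smith and Seiler (2003), who design them through coupled Riccati equations. The same choice arises in data assimilation, between a static gain, a fixed background covariance used over a finite window, and a covariance that is propagated indefinitely (Law et al., 2015). We are not aware of a result which determines how the critical rate scales with the length of the memory.

The objective of this article is to find this scaling when the gain may use the sampling times of the last $T$ time units. Let $h$ be twice the sum of the positive real parts of the eigenvalues of the state matrix. We show that, with $p$ outputs, a bounded mean-square error requires the mean sampling rate $\lambda$ to satisfy
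$$h\le 2p\,\lambda(1+\lambda T).$$
For detectable single-output systems with real unstable modes, this condition and the one imposed by the fastest mode are also sufficient, up to absolute constants. Since $\lambda T$ is the mean number of time stamps in the window, the quantity that must match $h$ is the product of the rate and the number of stored time stamps. In particular, a window helps even when it contains far fewer samples than the dimension of the state. We also show that this benefit can disappear for oscillatory modes.

## 2. Problem Setup

### 2.1 System class

We consider the system
$$dx_t=Ax_t\,dt+G\,d\omega_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $\omega$ is a standard Wiener process, and $x_0$ is Gaussian with covariance $P_0\succ0$. The matrix $G$ is arbitrary.

We call an eigenvalue of $A$ *unstable* if its real part is nonnegative. Let $\mu_1,\dots,\mu_d$ be the unstable eigenvalues, counted with multiplicity, and let $U\subset\mathbb R^n$ be the corresponding spectral subspace. Put
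$$\alpha:=\max_i\operatorname{Re}\mu_i,\qquad R:=\max_i|\mu_i|,\qquad h:=2\sum_{i=1}^d\operatorname{Re}\mu_i .$$
We assume throughout that $\alpha>0$.

### 2.2 Measurement process

Let $N_t$ be a Poisson counter of intensity $\lambda>0$, and let $\Xi=\{\tau_1<\tau_2<\cdots\}$ be its set of arrival times. The observations are
$$y_{\tau_k}=Cx_{\tau_k}+\nu_k,\tag{2}$$
where $C\in\mathbb R^{p\times n}$ and the $\nu_k$ are i.i.d. with law $\mathcal N(0,V)$, $V\succ0$. The random elements $x_0$, $\omega$, $(\nu_k)$ and $\Xi$ are independent. We assume throughout that $(A,C)$ is detectable.

### 2.3 Optimal filter and averaged equation

All the filters in this article have the form
$$d\hat x_t=A\hat x_t\,dt+K_t\,(y_t-C\hat x_{t-})\,dN_t,\qquad \hat x_0=\mathbb E x_0 .\tag{3}$$
The optimal filter uses $K_t=P_{t-}C^\top(CP_{t-}C^\top+V)^{-1}$, where
$$dP_t=(AP_t+P_tA^\top+GG^\top)\,dt-K_tCP_{t-}\,dN_t .$$
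The averaged Riccati equation of Tanwani and Yufereva (2024, Section 2.3) is
$$\dot{\mathcal P}_t=A\mathcal P_t+\mathcal P_tA^\top+GG^\top-\lambda\,\mathcal P_tC^\top(C\mathcal P_tC^\top+V)^{-1}C\mathcal P_t,\qquad \mathcal P_0=P_0.\tag{4}$$

To interpret (4), take a deterministic, locally bounded gain in (3). The error covariance then satisfies
$$\dot\Sigma=A\Sigma+\Sigma A^\top+GG^\top+\lambda\big[(I-K_tC)\Sigma(I-K_tC)^\top+K_tVK_t^\top-\Sigma\big].$$
Minimizing the right-hand side over $K_t$ gives (4). So (4) describes the best such gain.

## 3. Filters with Finite Gain Memory

### 3.1 Description of the filters

We say that the gain in (3) has *memory* $T\ge0$ if
$$K_t=\kappa\big(t,\ \Xi\cap[t-T,t]\big)$$
for some measurable function $\kappa$. No bound, periodicity or other structure is imposed on $\kappa$. The restriction concerns only the gain, and the estimate still depends on all past observations. Memory $T=0$ corresponds to deterministic gains.

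The rate $\lambda$ is *$T$-admissible* if some gain with memory $T$ gives
$$\sup_{t\ge0}\mathbb E|x_t-\hat x_t|^2<\infty .$$
The *critical rate* $\lambda_c(T)$ is the infimum of the $T$-admissible rates. For $T=0$, we read $\sqrt{h/T}$ as $+\infty$.

### 3.2 Bounds on the critical rate

**Theorem 1.** *Consider system (1)–(2) with $(A,C)$ detectable and $\alpha>0$, and let $T\ge0$.*

*(i) Every $T$-admissible rate satisfies*
$$\lambda\ge2\alpha\qquad\text{and}\qquad 2p\,\lambda(1+\lambda T)\ge h .\tag{5}$$

*(ii) Every rate $\lambda>\min\{h,\ 6R+10\sqrt{h/T}\}$ is $T$-admissible.*

*(iii) In particular, if $p=1$ and the unstable eigenvalues are real, then*
$$\frac15\Big(\alpha+\min\big\{h,\sqrt{h/T}\big\}\Big)\ \le\ \lambda_c(T)\ \le\ 10\Big(\alpha+\min\big\{h,\sqrt{h/T}\big\}\Big).\tag{6}$$

The constants do not depend on the dimension, the Jordan structure, the noise covariances, or how well conditioned the observations are. The sufficiency of $\lambda>h$ is of the classical type recalled in the introduction, and we include its short proof for completeness.

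The bound in (ii) involves the moduli of the unstable eigenvalues. The next result gives a bound which does not depend on their imaginary parts, and shows that its order cannot be improved.

**Theorem 2.** *Consider system (1)–(2) with $(A,C)$ detectable and $\alpha>0$, and let $T>0$.*

*(i) We have $\lambda_c(T)\le\min\{h,\ 13\alpha+10d/T\}$. Moreover, $\lambda_c(T)\to2\alpha$ as $T\to\infty$.*

*(ii) If $e^{AT}=e^{\alpha T}I$, so that $d=n$, then*
$$\lambda_c(T)\ge\frac1{6p}\min\{h,\ n/T\}.$$

The limit $2\alpha$ is the Poisson counterpart of the thresholds of Mo and Sinopoli (2010) and Park and Sahai (2013). Both theorems are proved in Section 4.

### 3.3 An academic example

Fix $a>0$ and an even $n$. We compare two observable single-output systems, both with $\alpha=a$ and $h=2na$.

- The *chain* has $A=aI+J$, where $J$ has ones on the superdiagonal and zeros elsewhere, and $C=[1\ 0\ \cdots\ 0]$.
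- The *oscillator bank*, tuned to a given window $T$, has a block-diagonal $A$ with blocks $\begin{bmatrix}a&2\pi j/T\\-2\pi j/T&a\end{bmatrix}$ for $j=1,\dots,n/2$, and $C=[1\ 0\ 1\ 0\ \cdots]$.

Theorems 1 and 2 give the following critical rates, up to absolute constants.

| Window | Chain | Oscillator bank |
|---|---|---|
| $0<T\le 1/(na)$ | $na$ | $na$ |
| $1/(na)\le T\le 1/a$ | $\sqrt{na/T}$ | $na$ |
| $1/a\le T\le n/a$ | $\sqrt{na/T}$ | $n/T$ |
| $T\ge n/a$ | $a$ | $a$ |

At $T=1/a$, the chain can be tracked at a rate of order $a\sqrt n$, with about $\sqrt n$ stored time stamps. The oscillator bank still needs a rate of order $an$.

The chain also shows how far (4) can be from the expected optimal covariance. Along (4), we have $\frac{d}{dt}\log\det\mathcal P_t\ge 2na-\lambda$. So $\mathcal P_t$ grows exponentially for $2a<\lambda<2na$. For the same rates, the proof of Theorem 2(i) gives a finite-memory gain with bounded error, and hence $\mathbb E P_t$ is bounded.

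## 4. Analysis of the Critical Rate

We first describe the error dynamics over blocks of length $T$, and then prove the necessary and the sufficient conditions. Two standard tools are recalled in Appendix A. One of them is the shorted matrix $\mathcal S_Z(X)$, the largest positive semidefinite matrix below $X$ with range in the subspace $Z$.

### 4.1 Evolution of the error

The error $e_t:=x_t-\hat x_t$ satisfies
$$de_t=Ae_t\,dt+G\,d\omega_t-K_t(Ce_{t-}+\nu_{N_t})\,dN_t .$$
Hence $e_t=e^{At}\Psi_te_0+r_t$, where $r_t$ is a function of $(\Xi,\omega,\nu)$. Here $\Psi_t$ is the product of the matrices
$$I-e^{-A\tau}K_\tau Ce^{A\tau},\qquad \tau\in\Xi\cap(0,t],\tag{7}$$
with later factors on the left. Since $e_0$ is centered and independent of $(\Xi,\omega,\nu)$,
$$\mathbb E|e_t|^2\ge\mathbb E\operatorname{tr}\big(e^{At}\Psi_tP_0\Psi_t^\top e^{A^\top t}\big).\tag{8}$$

For $T>0$, let $\Xi_j:=\Xi\cap((j-1)T,jT]$ be the set of sampling times in the $j$-th block, with $\Xi_0=\emptyset$. For a finite set $\xi$ of cardinality $|\xi|$, define
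$$Z(\xi):=\bigcap_{\tau\in\xi}\ker(Ce^{A\tau}),\qquad Z(\emptyset):=\mathbb R^n .$$
This subspace has codimension at most $p|\xi|$.

Let $M_j$ be the product of the factors (7) over $\Xi_j$, so that $\Psi_{jT}=M_j\Psi_{(j-1)T}$. For a gain with memory $T$,
$$M_j\text{ is a function of }(\Xi_{j-1},\Xi_j),\qquad M_jz=z\ \text{ for all }z\in Z(\Xi_j).\tag{9}$$
These are the only properties of the gain that the block arguments in Sections 4.2 and 4.5 use.

### 4.2 Proof of Theorem 1(i)

With probability $e^{-\lambda t}$ there is no sample in $(0,t]$, and then $\Psi_t=I$. Thus (8) gives $\mathbb E|e_t|^2\ge \sigma e^{(2\alpha-\lambda)t}$, where $\sigma>0$ is the least eigenvalue of $P_0$. So $\lambda\ge2\alpha$ is necessary.

For the second inequality, it suffices to treat $T>0$, since a gain with memory $0$ has memory $T$ for every $T>0$. The idea is to reveal all the candidate sampling times, and to leave random only whether each block is empty. Only two histories then matter for the gain in each block, and this limits the number of directions in which the covariance can be reduced.

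Let $\varepsilon:=e^{-\lambda T}$. We realize the blocks as
$$\Xi_j=\Xi_j^*\ \text{ if }b_j=1,\qquad \Xi_j=\emptyset\ \text{ if }b_j=0 .$$
Here $\Xi_j^*$ has the law of $\Xi_j$ conditioned on being nonempty, $\mathbb P(b_j=0)=\varepsilon$, and all these variables are independent. Condition on $\Xi^*=(\Xi_j^*)_{j\ge1}$, and define
$$X_j^b:=\mathbb E\big[\Psi_{jT}P_0\Psi_{jT}^\top\mid\Xi^*,\ b_j=b\big],\qquad X_0^0=X_0^1:=P_0 .$$
These are averages of finitely many matrices.

By (9), $M_j=I$ when $b_j=0$. When $b_j=1$, the matrix $M_j$ takes one of two values $M_j^0,M_j^1$, according to $b_{j-1}$. Both act as the identity on $Z_j:=Z(\Xi_j^*)$. Therefore
$$\begin{aligned}X_j^0&=\varepsilon X_{j-1}^0+(1-\varepsilon)X_{j-1}^1,\\ X_j^1&=\varepsilon M_j^0X_{j-1}^0(M_j^0)^\top+(1-\varepsilon)M_j^1X_{j-1}^1(M_j^1)^\top .\end{aligned}$$

Let $\Pi_U$ be the orthogonal projector onto $U$. Starting from $Y_0^0=Y_0^1:=\sigma\Pi_U$, define
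$$\begin{aligned}Y_j^0&:=\varepsilon Y_{j-1}^0+(1-\varepsilon)Y_{j-1}^1,\\ Y_j^1&:=\varepsilon\,\mathcal S_{Z_j}(Y_{j-1}^0)+(1-\varepsilon)\,\mathcal S_{Z_j}(Y_{j-1}^1).\end{aligned}$$
By induction and Proposition 7(c), we have $X_j^b\succeq Y_j^b$. Also $0\preceq Y_j^b\preceq\sigma\Pi_U$, so these matrices can be viewed as operators on $U$.

The difference $D_j:=Y_j^0-Y_j^1$ satisfies $0\preceq D_j\preceq Y_j^0$. By Proposition 7(b), it is a sum of two matrices of rank at most $p|\Xi_j^*|$. Moreover,
$$Y_{j+1}^0=Y_j^0-(1-\varepsilon)D_j\succeq\varepsilon Y_j^0 .$$
So each $Y_j^0$ is positive definite on $U$. The eigenvalues of $(Y_j^0)^{-1}Y_{j+1}^0$ on $U$ lie in $[\varepsilon,1]$, and at most $2p|\Xi_j^*|$ of them differ from $1$. Writing $\det_U$ for the determinant on $U$, we obtain
$${\det}_UY_{k+1}^0\ \ge\ \sigma^d\exp\Big(-2p\lambda T\sum_{j=1}^k|\Xi_j^*|\Big).$$

We have $\mathbb E[\Psi_{kT}P_0\Psi_{kT}^\top\mid\Xi^*]\succeq Y_{k+1}^0$. Since $U$ is $A$-invariant, the map $Y\mapsto e^{At}Ye^{A^\top t}$ multiplies $\det_U$ by $e^{ht}$. Combining (8), the inequality $\operatorname{tr}Y\ge d\,(\det_UY)^{1/d}$, and Jensen's inequality gives
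$$\mathbb E|e_{kT}|^2\ \ge\ \sigma d\,\exp\Big(\frac{kT}{d}\big(h-2p\lambda\,\mathbb E|\Xi_1^*|\big)\Big).\tag{10}$$
Finally,
$$\mathbb E|\Xi_1^*|=\frac{\lambda T}{1-e^{-\lambda T}}\le1+\lambda T .$$
If the second inequality in (5) fails, then (10) grows exponentially in $k$. This proves (i). $\square$

**Remark (restarted ensembles).** The lower bounds just obtained do not depend on the gain. By conditioning, they remain valid if $\kappa$ also depends on auxiliary randomness independent of $(x_0,\omega,\nu,\Xi)$, and if this randomness adds further terms to $r_t$.

In the ensemble filter of Tanwani and Yufereva (2024), the gain is computed from the deviations of the particles from their mean. These deviations evolve without reference to the state or to the measured values. Suppose they are redrawn independently from a fixed law every $T$ time units, while the mean is kept. Then (5) is necessary for the empirical mean to have a bounded mean-square error, whatever the size of the ensemble.

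### 4.3 Construction of stabilizing gains

Fix $T>0$ and a small $\theta>0$. Put
$$F:=A|_U+\theta I,\qquad H:=C|_U,\qquad c(t):=He^{Ft},$$
and let $h_\theta:=h+2d\theta$, $\alpha_\theta:=\alpha+\theta$ and $R_\theta:=R+\theta$.

The pair $(F,H)$ is observable, and the eigenvalues of $F$ have positive real parts. So $\int_{-\infty}^0|c(t)x|^2dt$ is a positive definite quadratic form on $U$. In Sections 4.3 and 4.4, we use coordinates on $U$ which are orthonormal for this form. Integrating the derivative of $c^\top c$ over $(-\infty,0]$ gives the first identity below, and the second follows from it:
$$F+F^\top=H^\top H,\qquad e^{F^\top t}e^{Ft}=I+\int_0^tc(s)^\top c(s)\,ds.\tag{11}$$
In particular, $\operatorname{tr}H^\top H=h_\theta$. We write
$$W:=e^{-FT}e^{-F^\top T}=\Big(I+\int_0^Tc^\top c\,ds\Big)^{-1}.$$

Call a gain *restarted* if it is bounded, has range in $U$, and is given in every block by the same function of the elapsed time and of the sampling times so far in that block. All times are measured from the start of the block. Such a gain has memory $T$. Let $M$ be the restriction of $M_1$ to $U$, which is the ordered product of the matrices $I-e^{-F\tau}K_\tau c(\tau)$ over $\tau\in\Xi_1$.

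**Lemma 3.** *If a restarted gain satisfies $\mathbb E[MM^\top]\prec e^{2\theta T}W$, then $\sup_t\mathbb E|e_t|^2<\infty$.*

The proof is in Appendix B. The next lemma shows that deterministic gains achieve the required contraction once the output variance is below the sampling rate.

**Lemma 4.** *Let $0\prec X\preceq I$ and $X_t:=(X^{-1}+\int_0^tc^\top c\,ds)^{-1}$. Suppose that $c(t)X_tc(t)^\top\preceq\beta I$ on $[0,T]$, where $\beta>0$. Let $L$ be the ordered product of the matr $I-\beta^{-1}X_\tau c(\tau)^\top c(\tau)$ over a Poisson process of intensity $\beta$ on $(0,T]$. Then $\mathbb E[LXL^\top]\preceq W$.*

*Proof.* Omitting the argument of $c$, we have
$$\begin{aligned}&\beta\big[(I-\beta^{-1}X_tc^\top c)X_t(I-\beta^{-1}X_tc^\top c)^\top-X_t\big]\\ &\qquad=-2X_tc^\top cX_t+\beta^{-1}X_tc^\top(cX_tc^\top)cX_t\\ &\qquad\preceq-X_tc^\top cX_t=\dot X_t .\end{aligned}$$
Proposition 8 gives $\mathbb E[LXL^\top]\preceq X_T$. Since $X\preceq I$, we have $X_T\preceq W$. $\square$

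We now split the samples into two independent groups. The first group brings the output variance down, and Lemma 4 is applied to the second. Let $\Pi(\xi)$ be the orthogonal projector of $U$ onto $Z(\xi)\cap U$.

**Lemma 5.** *Let $\lambda=\lambda'+\beta$ with $\lambda',\beta>0$, and let $\Xi'$ be a Poisson process of intensity $\lambda'$ on $(0,T]$. If*
$$\mathbb E\|c(t)\Pi(\Xi')\|^2\le\beta\qquad\text{for all }t\in[0,T],\tag{12}$$
*then $\lambda$ is $T$-admissible.*

*Proof.* Write $\Xi_1=\Xi'\cup\Xi''$, where $\Xi''$ is an independent Poisson process of intensity $\beta$. The matrix $X:=\mathbb E\,\Pi(\Xi')$ satisfies $e^{-\lambda'T}I\preceq X\preceq I$. By (12), we have $cX_tc^\top\preceq cXc^\top\preceq\beta I$.

Let $L$ be the product in Lemma 4, taken over $\Xi''$. It acts as the identity on $Z(\Xi_1)\cap U$, so
$$\Pi(\Xi_1)=L\,\Pi(\Xi_1)L^\top\preceq L\,\Pi(\Xi')L^\top .$$
Independence and Lemma 4 now give
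$$\mathbb E\,\Pi(\Xi_1)\preceq\mathbb E[LXL^\top]\preceq W.\tag{13}$$

The splitting is needed only to prove (13), and the gain uses all the samples. Let $s_1<s_2<\cdots$ be the sampling times in a block, measured from its start. For $\delta>0$, use at the $i$-th of these times the gain
$$K=\delta^{-1}e^{Fs_i}Q_i\,c(s_i)^\top,\qquad Q_i:=\Big(I+\delta^{-1}\sum_{l\le i}c(s_l)^\top c(s_l)\Big)^{-1}.$$
This is a Kalman gain whose covariance is reset to $I$ at the start of each block. It is bounded because $Q_i\preceq I$.

The $i$-th factor of $M$ is
$$I-\delta^{-1}Q_ic(s_i)^\top c(s_i)=Q_iQ_{i-1}^{-1},$$
and hence $M=Q_{|\Xi_1|}$. This matrix has norm at most $1$ and converges to $\Pi(\Xi_1)$ as $\delta\downarrow0$. By dominated convergence and (13), we have $\mathbb E[MM^\top]\prec e^{2\theta T}W$ for small $\delta$. Lemma 3 completes the proof. $\square$

The form of (13) is suggested by determinantal sampling, for which the expected residual projector is exactly an inverse of this type (Dereziński and Mahoney, 2021).

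To verify (12), we need a growth estimate which does not depend on the dimension. It is the source of the square root in the upper bound, and it is proved in Appendix C.

**Lemma 6.** *For $z\in\mathbb C$, let $m(z):=\max_i\operatorname{Re}((\mu_i+\theta)z)$. Then*
$$\|c(z)\|^2\le h_\theta\exp\big(2m(z)+4\sqrt{h_\theta|z|}\big).$$

### 4.4 Proofs of the upper bounds

*Proof of Theorem 1(ii).* Suppose first that $\lambda>h$. Choose $\theta$ with $h_\theta\le\lambda$, and take any positive block length. For $X=I$, identity (11) gives $X_t=e^{-Ft}e^{-F^\top t}$, and so
$$c(t)X_tc(t)^\top=HH^\top\preceq h_\theta I .$$
Thus Lemma 4 applies with $\beta=\lambda$. Its product $L$ is the matrix $M$ for the constant gain $K=H^\top/\lambda$. By Lemma 3, the rate $\lambda$ is admissible with memory $0$.

Now let $T>0$ and $\lambda>6R+10\sqrt{h/T}$. Choose $\theta$ so small that the same inequality holds with $R_\theta$ and $h_\theta$. Set
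$$s:=\sqrt{h_\theta T},\qquad\beta:=s/T=h_\theta/s,\qquad\lambda':=\lambda-\beta,\tag{14}$$
so that $\lambda'T\ge6R_\theta T+9s$.

Let $\xi\subset(0,T]$ be finite. For unit vectors $x\in Z(\xi)\cap U$ and $v\in\mathbb R^p$, the entire function $f(z):=v^\top c(z)x$ vanishes on $\xi$. Consider the Blaschke factors
$$B_\tau(z):=\frac{2T(z-\tau)}{4T^2-\tau z},\qquad\tau\in\xi .$$
They have modulus $1$ on the circle $|z|=2T$. They have modulus at most $1/2$ on $[0,T]$, because $4T|t-\tau|+t\tau\le4T^2$ for $t,\tau\in[0,T]$.

Apply the maximum principle to $f/\prod_{\tau\in\xi} B_\tau$, and use Lemma 6 on the circle. For $t\in[0,T]$, this gives
$$\|c(t)\Pi(\xi)\|^2\le4^{-|\xi|}\,h_\theta\exp\big(4R_\theta T+4\sqrt2\,s\big).$$
Since $\mathbb E\,4^{-|\Xi'|}=e^{-3\lambda'T/4}$ and $27/4>4\sqrt2+1$, we get
$$\mathbb E\|c(t)\Pi(\Xi')\|^2\le h_\theta e^{-s}\le h_\theta/s=\beta .$$
By Lemma 5, the rate $\lambda$ is $T$-admissible. $\square$

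*Proof of Theorem 1(iii).* Let $\lambda$ be $T$-admissible. By (5), we have $h\le4p\lambda$ if $\lambda T\le1$, and $h\le4p\lambda^2T$ otherwise. Hence, for any spectrum and any $p$,
$$\alpha+\min\big\{h/p,\sqrt{h/(pT)}\big\}\le\lambda/2+4\lambda\le5\lambda .$$
This gives the lower bound in (6). The upper bound follows from (ii), because $R=\alpha$ when the unstable eigenvalues are real. $\square$

*Proof of Theorem 2(i).* For $x\in U\setminus\{0\}$, the function $c(t)x$ is analytic and, by observability, not identically zero. It therefore has finitely many zeros in $[0,T]$. As long as $Z(\xi)\cap U\ne\{0\}$, adding an independent uniform point to $\xi$ almost surely lowers the dimension of this subspace. Given their number, the points of $\Xi'$ are independent and uniform. So $\Pi(\Xi')=0$ almost surely on the event $|\Xi'|\ge d$.

Fix $u\in(0,1)$ and keep the notation (14). Markov's inequality gives
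$$\mathbb P(|\Xi'|<d)\le u^{-d}\,\mathbb E\,u^{|\Xi'|}=u^{-d}e^{-(1-u)\lambda'T}.$$
Using Lemma 6 on the real axis, we obtain
$$\mathbb E\|c(t)\Pi(\Xi')\|^2\le h_\theta\exp\big(2\alpha_\theta T+4s+d\log(1/u)-(1-u)\lambda'T\big).$$
The right-hand side is at most $h_\theta e^{-s}\le\beta$ whenever
$$(1-u)\lambda T\ge2\alpha_\theta T+6s+d\log(1/u).$$
By Lemma 5, with $\theta$ small, every rate
$$\lambda>\frac{2\alpha+6\sqrt{h/T}+(d/T)\log(1/u)}{1-u}\tag{15}$$
is $T$-admissible.

Since $h\le2\alpha d$, we have $\sqrt{h/T}\le(\alpha+d/T)/\sqrt2$. Taking $u=1/2$ in (15) therefore gives $\lambda_c(T)\le13\alpha+10d/T$. The bound $\lambda_c(T)\le h$ is part of Theorem 1(ii).

Letting $T\to\infty$ and then $u\downarrow0$ in (15) shows that every $\lambda>2\alpha$ is $T$-admissible for all large $T$. Together with (5), this gives $\lambda_c(T)\to2\alpha$. $\square$

### 4.5 Proof of Theorem 2(ii)

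Since $e^{AT}$ is a multiple of the identity, $Z(\xi+T)=Z(\xi)$. Consider bounded measurable functions $P(\xi)\succeq0$ of a finite set $\xi\subset(0,T]$. Write $\overline P:=\mathbb E P(\Xi_1)$, and define
$$(\mathcal TP)(\xi):=\mathbb E\,\mathcal S_{Z(\xi)}\big(P(\Xi_1)\big)\ \preceq\ \overline P .$$
By Proposition 7(a) and dominated convergence, $\mathcal T$ is monotone, positively homogeneous, and continuous along pointwise nonincreasing sequences.

Let $\lambda$ be $T$-admissible, and take a gain with bounded error. Conditioning on $(\Xi_{k-1},\Xi_k)$ and using (9) and Proposition 7(c), we obtain by induction
$$\mathbb E\big[\Psi_{kT}\Psi_{kT}^\top\mid\Xi_k\big]\succeq(\mathcal T^kI)\big(\Xi_k-(k-1)T\big).$$
By (8), the sequence $e^{2\alpha kT}\,\overline{\mathcal T^kI}$ is bounded. Put
$$\gamma:=1+\min\{2\alpha T,1\}<e^{2\alpha T}.$$
Then $\gamma^k\,\overline{\mathcal T^kI}\to0$.

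For $\delta\in(0,1/2]$, let $\mathcal FP:=\gamma\mathcal TP+\delta I$. For fixed $k$, the function $\mathcal F^kI$ decreases to $\gamma^k\mathcal T^kI$ as $\delta\downarrow0$. We can therefore choose $k$, and then $\delta$, so that $\gamma\,\overline{\mathcal F^kI}\preceq I/2$. This implies $\mathcal F^{k+1}I\preceq I$.

By monotonicity, the sequence $P^{(j)}:=\mathcal F^j0$ is nondecreasing and bounded by $I$. Its means increase to a matrix $Y\succeq\delta I$, and
$$P^{(j)}(\xi)\preceq\gamma Y+\delta I\preceq(\gamma+1)Y .$$

For any $\xi$ and $\xi'$, consider the matrix
$$D:=P^{(j)}(\xi')-\mathcal S_{Z(\xi)}\big(P^{(j)}(\xi')\big).$$
It satisfies $0\preceq D\preceq(\gamma+1)Y$ and has rank at most $p|\xi|$. So $\operatorname{tr}(Y^{-1}D)\le(\gamma+1)p|\xi|$. Averaging over independent copies $\xi,\xi'$ of $\Xi_1$ yields
$$\operatorname{tr}\big(Y^{-1}\overline{P^{(j+1)}}\big)\ge\gamma\operatorname{tr}\big(Y^{-1}\overline{P^{(j)}}\big)-\gamma(\gamma+1)\,p\lambda T .$$
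Both traces tend to $n$ as $j\to\infty$. Since $\gamma\le2$ and $h=2n\alpha$, we conclude that
$$6p\lambda T\ge n(\gamma-1)=\min\{hT,n\}.\qquad\square$$

## 5. Conclusions

We studied recursive filters with Poisson-sampled observations whose gain sees the sampling times through a window of length $T$. For detectable single-output systems with real unstable modes and $\alpha>0$, the critical rate is $\alpha+\min\{h,\sqrt{h/T}\}$, up to absolute constants. A Kalman gain restarted from a suitable fixed covariance achieves this order, and no gain with the same memory does better. For oscillatory modes the critical rate can be much larger, and we gave a frequency-independent bound whose order is attained.

Several questions remain. Our results concern boundedness of the error and do not optimize its size. We have not determined the sharp constants in (6), the order of $\lambda_c(T)$ for an arbitrary complex spectrum, or its exact dependence on a multi-output matrix $C$. The lower bounds also do not cover gains which remember a fixed number of sampling times regardless of their age, because an empty block does not erase such a memory.

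## References

Al Ahdab, M., Leth, J., Tan, Z.-H., 2025. Optimal sensor scheduling and selection for continuous-discrete Kalman filtering with auxiliary dynamics. Proc. 42nd ICML. arXiv:2507.11240.

Anderson, W.N., Trapp, G.E., 1975. Shorted operators II. SIAM J. Appl. Math. 28, 60–71.

Braslavsky, J.H., Middleton, R.H., Freudenberg, J.S., 2007. Feedback stabilization over signal-to-noise ratio constrained channels. IEEE Trans. Automat. Control 52, 1391–1403.

Dasgupta, A., Tanwani, A., 2025. Steady state analysis for Kalman filters with Poisson-sampled observations. Systems & Control Letters 204, 106209.

Dereziński, M., Mahoney, M.W., 2021. Determinantal point processes in randomized numerical linear algebra. Notices Amer. Math. Soc. 68, 34–45.

Elia, N., 2005. Remote stabilization over fading channels. Systems & Control Letters 54, 237–249.

Gohberg, I.C., Krein, M.G., 1970. Theory and Applications of Volterra Operators in Hilbert Space. American Mathematical Society.

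Law, K., Stuart, A., Zygalakis, K., 2015. Data Assimilation: A Mathematical Introduction. Springer.

Micheli, M., Jordan, M.I., 2002. Random sampling of a continuous-time stochastic dynamical system. Proc. 15th MTNS.

Mo, Y., Sinopoli, B., 2010. Towards finding the critical value for Kalman filtering with intermittent observations. arXiv:1005.2442.

Park, S.Y., Sahai, A., 2013. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.

Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M.I., Sastry, S.S., 2004. Kalman filtering with intermittent observations. IEEE Trans. Automat. Control 49, 1453–1464.

Smith, S.C., Seiler, P., 2003. Estimation with lossy measurements: jump estimators for jump systems. IEEE Trans. Automat. Control 48, 2163–2171.

Tanwani, A., Yufereva, O., 2020. Error covariance bounds for suboptimal filters with Lipschitzian drift and Poisson-sampled measurements. Automatica 122, 109280.

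Tanwani, A., Yufereva, O., 2024. Convergence analysis of ensemble filters for linear stochastic systems with Poisson-sampled observations. arXiv:2406.13091.

Willems, J.L., Willems, J.C., 1976. Feedback stabilizability for stochastic systems with state and control dependent noise. Automatica 12, 277–283.

## Appendix A. Tools for Analysis

Let $X\succeq0$, and let $Z$ be a subspace. Among the symmetric matrices $Y$ with $0\preceq Y\preceq X$ and range in $Z$, there is a largest one. It is
$$\mathcal S_Z(X)=X^{1/2}\,\Pi\,X^{1/2},$$
where $\Pi$ is the orthogonal projector onto $\{v:X^{1/2}v\in Z\}$ (Anderson and Trapp, 1975).

**Proposition 7.** *The shorted matrix has the following properties.*

*(a) The map $\mathcal S_Z$ is monotone, positively homogeneous, and continuous along nonincreasing sequences.*

*(b) The matrix $X-\mathcal S_Z(X)$ is positive semidefinite and has rank at most $\operatorname{codim}Z$.*

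*(c) If $Mz=z$ for all $z\in Z$, then $MXM^\top\succeq\mathcal S_Z(X)$.*

*Proof.* Monotonicity and homogeneity follow from maximality. If $X_i\downarrow X$, the limit of $\mathcal S_Z(X_i)$ lies between $\mathcal S_Z(X)$ and $X$ and has range in $Z$. So it equals $\mathcal S_Z(X)$.

Part (b) holds because $I-\Pi$ has rank at most $\operatorname{codim}Z$. For (c), note that $MXM^\top\succeq M\mathcal S_Z(X)M^\top=\mathcal S_Z(X)$. $\square$

**Proposition 8.** *Let $\Gamma(t)$ be a continuous matrix function. Let $L_{t,s}$ be the ordered product of $\Gamma(\tau)$ over the points in $(s,t]$ of a Poisson process of intensity $\beta$. If a continuously differentiable symmetric matrix function satisfies*
$$\beta\big(\Gamma(t)X_t\Gamma(t)^\top-X_t\big)\preceq\dot X_t\qquad\text{on }[0,T],$$
*then $\mathbb E[L_{T,0}X_0L_{T,0}^\top]\preceq X_T$.*

*Proof.* Compensating the jumps shows that $Y\mapsto\mathbb E[L_{t,s}YL_{t,s}^\top]$ is the evolution operator of the linear equation $\dot Y=\beta(\Gamma Y\Gamma^\top-Y)$. This operator preserves positive semidefiniteness. The function $X_t$ solves the same equation with a positive semidefinite forcing term, so the claim follows by variation of constants. $\square$

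## Appendix B. Proof of Lemma 3

Decompose $e=e^u+e^s$ along $U$ and the stable spectral subspace of $A$. The gain has range in $U$, so $e^s$ solves a stable linear stochastic differential equation without jumps. It is independent of $\Xi$ and has a bounded second moment.

The other component satisfies
$$e^u_{jT}=\Phi_je^u_{(j-1)T}+\eta_j ,$$
where the matrices $\Phi_j$ are i.i.d. and $\Phi_1=e^{-\theta T}e^{FT}M$. By hypothesis, $\mathbb E[\Phi_j\Phi_j^\top]\preceq\rho^2I$ for some $\rho<1$.

The vector $\eta_j$ collects the Wiener input in block $j$ and the $|\Xi_j|$ inputs $-K_\tau(Ce^s_\tau+\nu_{N_\tau})$, each propagated to the end of the block. Because the gain is bounded, every transition matrix within that block has norm at most $b^{1+|\Xi_j|}$, for some constant $b$. Conditioning on $\Xi$ and using the exponential moments of the Poisson law gives
$$m_2:=\sup_{j\ge0}\mathbb E|\eta_j|^2<\infty,\qquad\text{where }\eta_0:=e_0^u .$$

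The vector $\eta_j$ is independent of $(\Phi_i)_{i>j}$, and $\mathbb E[\eta_j\eta_j^\top]\preceq m_2I$. Hence
$$\mathbb E|\Phi_k\cdots\Phi_{j+1}\eta_j|^2\le d\,m_2\,\rho^{2(k-j)} .$$
By Minkowski's inequality,
$$\big(\mathbb E|e^u_{kT}|^2\big)^{1/2}\le\frac{\sqrt{d\,m_2}}{1-\rho}.$$
The same within-block bounds, together with the independence of $e^u_{kT}$ and $\Xi_{k+1}$, give a uniform bound for $t\in(kT,(k+1)T]$. $\square$

## Appendix C. Proof of Lemma 6

We use the finite-dimensional form of Livšic's triangular model of a dissipative operator (see Gohberg and Krein, 1970).

After a unitary change of basis, $F=D+N$, where $D$ is diagonal and $N$ is strictly upper triangular. Let $H_i$ be the columns of $H$ in this basis. The identity $F+F^*=H^*H$ gives
$$w_i:=|H_i|^2=2\operatorname{Re}D_{ii},\qquad\sum_iw_i=h_\theta,\qquad N_{ij}=H_i^*H_j\quad(i<j).$$
Define $B_{ij}:=\sqrt{w_iw_j}$ for $i<j$, and $B_{ij}:=0$ otherwise. Then $|N_{ij}|\le B_{ij}$. The Lie product formula $e^{Fz}=\lim_k(e^{Dz/k}e^{Nz/k})^k$ yields
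$$|(e^{Fz})_{ij}|\le e^{m(z)}\,(e^{|z|B})_{ij}.$$

For the row vector $g:=(\sqrt{w_1},\dots,\sqrt{w_d})$, we have
$$(gB^k)_j=\sqrt{w_j}\sum_{i_1<\dots<i_k<j}w_{i_1}\cdots w_{i_k}\le\sqrt{w_j}\,\frac{h_\theta^k}{k!}.$$
The $j$-th column of $He^{Fz}$ therefore has norm at most
$$e^{m(z)}(ge^{|z|B})_j\le e^{m(z)}\sqrt{w_j}\sum_{k\ge0}\frac{(h_\theta|z|)^k}{(k!)^2}\le\sqrt{w_j}\,\exp\big(m(z)+2\sqrt{h_\theta|z|}\big).$$
Squaring and summing over $j$ bounds the squared Frobenius norm of $c(z)$, and hence its squared operator norm, by the stated quantity. $\square$
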